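\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\sto}{\mathrel{{*}\!{\to}}}
\newcommand{\sfrom}{\mathrel{{\leftarrow}\!{*}}}
\newcommand{\oto}{\mathrel{{\circ}\!{\to}}}
\newcommand{\bi}{\leftrightarrow}
\title{Restricted Causal Inference:\\ A Short Correctness Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

When some causes of the measured variables go unobserved, a belief network learned from data may need hidden nodes. The CI algorithm of Spirtes, Glymour and Scheines \cite{SGS} allows for such causes, but it conditions on arbitrarily large sets and leaves edges unoriented. K{\l}opotek's algorithm r(k)CIA \cite{K1} conditions on at most $k$ variables and completes the orientation. Its correctness claim, spelled out in Theorems 11 and 12 of the companion paper \cite{K2}, has three parts:
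\begin{enumerate}
\item the algorithm always delivers a dag;
\item every independence shown by this dag is true;
\item no independence with at most $k$ conditioning variables is lost, and the dag is equivalent to the ``r(k)-including path graph'' of the true model.
\end{enumerate}
The argument in \cite{K1} defers to \cite{K3}, where a proof is sketched by means of several dozen case diagrams. Rigorous results of this kind exist for the different orientation rules of FCI. They combine a characterization of Markov equivalence \cite{ARS} with a rule-by-rule analysis of triangles, a proof that maximality is preserved, and the theory of chordal graphs \cite{ARSZ,Zhang}.

This paper proves parts 1 and 2 for the published algorithm. \emph{Part 3 is false as stated}: Section 6 gives a counterexample with six visible nodes. We show that part 3 holds exactly when the output is an ancestral graph. We also add two orientation rules, which need no further tests, and prove all three parts for the amended algorithm.

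The proof uses none of the machinery just listed. A lemma on fans shows that the algorithm settles the status of every node on a suitably shortest connecting path. Cycles are excluded by exhibiting, for each doubtful arrowhead, a set of nodes that can be entered but not left.

Several ideas come from earlier work. Ancestral graphs are due to Richardson and Spirtes \cite{RS}. The graph $M$ below and the substance of Lemma 1 appear in work of Spirtes \cite{Sp} and, without hidden nodes, of Kocaoglu \cite{Ko}; compare also \cite[Theorems 7, 8]{K2}. Lemma 2 is the usual reasoning about discriminating paths \cite{SGS}. Lemma 4 follows the minimal-path strategy of Ali, Richardson and Spirtes \cite{ARS}; shortest open walks are also studied in \cite{MS}. The sets in Lemmas 6 and 7 were suggested by Claassen and Heskes \cite{CH}, who trace arrowheads to nodes that destroy an independence.

\section{Basic Definitions}

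Throughout, $G$ is a finite dag with set of visible nodes $V$, and $k\ge0$. Conditioning sets consist of visible nodes. Tests are assumed reliable: they report independence exactly when d-separation holds in $G$. Two graphs are \emph{equivalent} if they have the same separations among visible nodes.

A \emph{mixed graph} has at most one edge, directed or bidirected, between two nodes. The edge $a\bi b$ abbreviates a parentless hidden common cause, so an acyclic mixed graph is shorthand for a dag. We write $\An(X)$ for the ancestors of $X$, including $X$. A mixed graph is \emph{ancestral} if no edge has an arrowhead at an ancestor of its other end.

Walks may repeat nodes; paths may not. For $x,y\notin S$, a walk from $x$ to $y$ is \emph{$S$-open} if it stays in $\An(S\cup\{x,y\})$ and all its visits to $S$ are colliders. It suffices to check the first condition at colliders, since every node of a walk is an ancestor of a collider or of an end.

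We use one outside fact \cite{Sh}: $x$ and $y$ are d-connected given $S$ iff they are joined by a walk whose colliders are exactly its visits to $S$. Such a walk is $S$-open. Conversely, the colliders $c\notin S$ of an $S$-open walk can be removed one at a time. If $c\in\An(S)$, insert a shortest directed detour to $S$ and back. Otherwise $c$ has a directed path to an end that avoids $S$; use it in place of the part of the walk between $c$ and that end. So \emph{d-connection means the existence of an open walk}.

A walk between visible nodes $a,b$ is \emph{inducing} if it stays in $\An(\{a,b\})$ and its visible inner nodes are colliders. If $a\ne b$, it is open for every conditioning set.

The algorithm builds a graph $\pi$ whose edge ends are arrowheads, tails or circles; $*$ stands for any mark. It also records \emph{constraints}, which declare a triple $(a,b,c)$ to be a non-collider at $b$.
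\begin{itemize}
\item[(i)] A triple $(a,b,c)$ is a \emph{$\pi$-collider} if $a\sto b\sfrom c$ in $\pi$. It is a \emph{definite non-collider} if it is a constraint or has a tail at $b$. In either case it is \emph{decided}.
\item[(ii)] A path between non-adjacent $x,y$ is \emph{discriminating} for its inner node $c$ (``definite discriminating'' in \cite{SGS}) if the following holds in $\pi$, and likewise with $x,y$ exchanged. Each node $v$ strictly between $x$ and $c$ is entered from the side of $x$ by an arrowhead, and is either a $\pi$-collider with $v\to y$ or a definite non-collider with $y\sto v$. An \emph{unshielded} triple, one with non-adjacent ends, is the shortest example.
\item[(iii)] A mixed graph \emph{agrees with} $\pi$ if it has the same adjacencies, has all arrowheads and tails of $\pi$, and satisfies all constraints.
\end{itemize}

\section{The Algorithm}

In this notation r(k)CIA runs as follows.
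\begin{description}
\item[A, B)] If some set of size at most $k$ separates $x$ and $y$, store any one such set as $\Sep(x,y)$. Join all other pairs by edges with two circles.
\item[C)] Make each unshielded triple $(x,c,y)$ a constraint if $c\in\Sep(x,y)$, and a $\pi$-collider otherwise.
\item[D)] Apply the following rules until $\pi$ no longer changes.
\begin{description}
\item[D1] If a directed path leads from $a$ to its neighbour $b$, orient $a\sto b$.
\item[D2] If $(x,b,y)$ is an unshielded $\pi$-collider, $(x,a,y)$ is a constraint and $a$ is adjacent to $b$, orient $a\sto b$.
\item[D3] If a path between $x$ and $y$ is discriminating for $c$, and the neighbours $a,b$ of $c$ on it are adjacent, make $(a,c,b)$ a constraint if $c\in\Sep(x,y)$, and a $\pi$-collider otherwise.
\item[D4] If $(a,b,c)$ is a constraint and $a\sto b$, orient $b\to c$.
\end{description}
\item[E)] Turn every $a\oto b$ into $a\to b$.
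\item[F)] Remove the nodes one by one. A node $u$ may be removed if, among the remaining nodes, there is no edge $u\to w$ and no constraint with middle node $u$. Direct into $u$ the unoriented edges joining it to the remaining nodes.
\end{description}
The output, with all nodes restored, is called $H$. Unless stated otherwise, $\pi$ denotes the graph at the end of step D.

\section{Differences to the Published Algorithm}

Section 3 fixes two readings of \cite{K1}. First, a new constraint counts as a change in step D. Second, a bidirected edge does not prevent removal in step F, since it stands for two edges out of a hidden node. Taken literally, the condition in \cite{K1} would stop step F at any bidirected edge.

The \emph{amended algorithm} has two more rules in step D.
\begin{description}
\item[D5] Suppose a path between non-adjacent $x,y$ has exactly one inner node $c$ outside $\Sep(x,y)$, and its other inner nodes are $\pi$-colliders. Put an arrowhead at $c$ on every edge joining $c$ to $\Sep(x,y)\cup\{x,y\}$.
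\item[D6] If $a\sto z\to b$ and $a$ is adjacent to $b$, orient $a\sto b$.
\end{description}
Rule D6 is half of rule R2 in \cite{Zhang}. Lemmas 1--5 apply to both algorithms.

\section{Properties of the Algorithm}

Two graphs on $V$ have the adjacencies found in step B. In $M$, an edge $ab$ has a tail at $a$ iff $a$ is an ancestor of $b$ in $G$. In the \emph{r(k)-including path graph} $\Gamma$ of \cite{K1}, it has a tail at $a$ iff some set of at most $k-1$ other visible nodes blocks every path of $G$ from $b$ into $a$. All other marks are arrowheads.

\begin{lemma}
$M$ is ancestral and $\Gamma$ is an acyclic mixed graph. Every separation in $M$ holds in $G$. Every separation in $G$ by at most $k$ nodes holds in $M$ and in $\Gamma$.
\end{lemma}

\begin{proof}
Distinct ends of an inducing walk in $G$ are adjacent in $M$. Cutting directed paths at their visible nodes therefore shows that $M$ and $G$ have the same ancestor relation on $V$. So $M$ is ancestral.

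Take a walk in $G$ from $x$ to $y$ whose colliders are exactly its visits to $S$. Cut it at all visible nodes; the pieces are inducing. While some cut point in $S$ is an ancestor of a neighbouring cut point, erase it; the merged piece is again inducing. Then identify equal consecutive cut points, which now lie outside $S$. The remaining cut points form an $S$-open walk in $M$.

Next let $|S|\le k$, let $ab$ be an edge, and put $T=(S\cap\An(\{a,b\}))\setminus\{a,b\}$. Some path of $G$ between $a$ and $b$ is active given $T$. Any such path stays in $\An(\{a,b\})$. Hence it is active given $S\setminus\{a,b\}$, and it is into $a$ unless $a\in\An(b)$. In particular every tail of $\Gamma$ is a tail of $M$, so $\Gamma$ is an acyclic mixed graph.

Finally, take an $S$-open walk in $M$ or $\Gamma$, and replace each edge $ab$ by such a path. Name the ends so that $b\notin\An(a)$; the path is then into $b$. If $a\in S$, the edge has an arrowhead at $a$, and the path can be chosen into $a$ as well. For $M$ this holds because $a\notin\An(b)$, and for $\Gamma$ because $|T|\le k-1$. The result is an $S$-open walk in $G$.
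\end{proof}

From now on, ancestry refers to $M$ unless another graph is named. For non-adjacent $x,y$, put $K(x,y)=\An(\Sep(x,y)\cup\{x,y\})$. By Lemma 1, $\Sep(x,y)$ separates $x$ and $y$ in $M$. This has two consequences.
\begin{itemize}
\item The ends of an inducing path in $M$ are adjacent.
\item[$(\dagger)$] Suppose that on a path from $x$ to $y$ in $M$, each inner node other than $c$ is a collider iff it lies in $\Sep(x,y)$. Then the inner node $c$ is either a non-collider in $\Sep(x,y)$ or a collider outside $K(x,y)$.
\end{itemize}

\begin{lemma}
$M$ agrees with $\pi$ throughout steps C and D. On a path between $x$ and $y$ that is discriminating for $c$, every other inner node is either a collider in $\Sep(x,y)$ or a non-collider in $\An(c)\setminus K(x,y)$. So $(\dagger)$ applies to $c$.
\end{lemma}

\begin{proof}
Use induction on the run, and suppose that $M$ agrees with $\pi$ so far. Move along a discriminating path from $x$ towards $c$. At each node $v$, apply $(\dagger)$ to the path that follows it up to $v$ and then takes the edge $vy$. The status of $v$ is opposite on the two paths. So a collider $v$ lies in $\Sep(x,y)$, and a non-collider $v$ lies outside $K(x,y)$. A non-collider is a parent of the next node, which is therefore outside $K(x,y)$ too, and is $c$ or another non-collider. Hence $v\in\An(c)$. The side of $y$ is symmetric.

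Now $(\dagger)$ justifies C, D3 and D5. Rule D4 is immediate. Rules D1, D2 and D6 hold because $M$ is ancestral; in D2, $a$ is a parent of $x$ or $y$, while $b$ is an ancestor of neither.
\end{proof}

Rule D4 gives two facts that we use freely. First, if $(a,b,c)$ is decided and $a\sto b$ in $\pi$, the mark at $b$ on $bc$ is an arrowhead, or else $b\to c$ in $\pi$. Second, a shortest directed path in an ancestral graph agreeing with $\pi$ has no chords. So if its first edge is directed in $\pi$, all its edges are.

\begin{lemma}[Fans]
Let $N$ agree with $\pi$, and let $v_0,\dots,v_m,y$ be a path, $m\ge1$, with $v_0$ and $y$ non-adjacent. Suppose $v_1,\dots,v_{m-1}$ are $\pi$-colliders on it and parents of $y$ in $N$. Then they are parents of $y$ in $\pi$, and $(v_{m-1},v_m,y)$ is decided.
\end{lemma}

\begin{proof}
For $m=1$ this is step C. For $m>1$, induction decides $(v_{m-2},v_{m-1},y)$. This triple is a non-collider in $N$, so $v_{m-1}\to y$ in $\pi$. The path is thus discriminating for $v_m$, and D3 applies.
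\end{proof}

We often use the contrapositive. Let $v_0,\dots,v_m$ be a path and $(v_{m-1},v_m,y)$ an undecided triple. To \emph{scan} with apex $y$, go back from $v_{m-1}$, passing over the nodes that are both $\pi$-colliders on the path and parents of $y$ in $N$. Stop at the first other node $v_i$, at $v_0$ at the latest. Then \emph{$v_i$ is adjacent to $y$}. If moreover $N$ is ancestral, $v_i\sto v_{i+1}$ and $v_{i+1}\to y$, this edge is into $y$.

\begin{lemma}
Let $N$ be $M$, or an ancestral graph that agrees with $\pi$ and has only the bidirected edges of $\pi$. Nodes connected given $S$ in $N$ are connected given $S$ in every acyclic graph that agrees with $\pi$.
\end{lemma}

\begin{proof}
Work in $N$. Let $\delta(v)$ be the length of a shortest directed path from $v$ to $S\cup\{x,y\}$. Among the shortest $S$-open walks $x=v_0,\dots,v_n=y$, choose one minimizing $\sum\delta(v_i)$. Cutting out a loop keeps a walk open, so this is a path. Taking a chord keeps it open unless a node of $S$ becomes a non-collider. Hence
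\[
\text{every chord is a directed edge with its tail in } S. \tag{$*$}
\]
It suffices to prove the following two claims, for then the same path is open in every graph agreeing with $\pi$.

\emph{Every inner node is decided.} Suppose $v_m$ is not. Its neighbours on the path are then adjacent. Call $m$ \emph{left} if $v_{m-1}\to v_{m+1}$, and \emph{right} if $v_{m+1}\to v_{m-1}$. For a left $m$, scan towards $x$ with apex $v_{m+1}$. The scan stops at some $v_l$ with an edge into $v_{m+1}$. By $(*)$, $v_l$ is a parent of $v_{m+1}$ and lies in $S$, so it is a collider. As the scan stopped there, $v_l$ is undecided. Thus a left $m$ has a preceding undecided position, and if $l$ is the nearest one, then $v_l,\dots,v_{m-1}$ are colliders and parents of $v_{m+1}$. Right positions are symmetric.

So the first undecided position is right and the last is left. Take consecutive undecided positions $l<m$ with $l$ right and $m$ left. Then $v_l,\dots,v_m$ are colliders, and
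\[
v_l,\dots,v_{m-1}\to v_{m+1},\qquad v_{l+1},\dots,v_m\to v_{l-1}.
\]
If $N=M$, the path $v_{l-1},\dots,v_{m+1}$ is inducing, so its ends are joined by a chord. By $(*)$ and symmetry we may assume $v_{l-1}\to v_{m+1}$. Then the collider $v_m$ is an ancestor of its neighbour $v_{m+1}$, which is impossible. In the other case, $v_l\bi v_{l+1}\to v_{l-1}$ forces $v_{l-1}\bi v_l$. Both edges at $v_l$ are bidirected, so $v_l$ is decided, again a contradiction.

\emph{Every collider $v_m\notin S$ has a directed path in $\pi$ to $S\cup\{x,y\}$.} Let $v_m\to d$ begin a shortest such path in $N$. If $(v_{m-1},v_m,d)$ or $(v_{m+1},v_m,d)$ is decided, this edge and hence the whole path is directed in $\pi$. Otherwise scan in both directions with apex $d$, stopping at $v_i$ and $v_j$, where $i<m<j$. Both have edges into $d$. If either lies in $S$, it is a $\pi$-collider by the first claim, so it is not a parent of $d$. Hence
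\[
v_0,\dots,v_i,\ d,\ v_j,\dots,v_n
\]
is $S$-open. It is shorter than our path, or it just replaces $v_m$ by $d$ and lowers $\sum\delta$. This contradicts the choice of the path.
\end{proof}

We turn to steps E and F. Call an edge $a\oto b$ of $\pi$ \emph{doubtful} if $a\bi b$ in $M$. Call a set of nodes \emph{closed} if no directed edge of $M$ and no edge $\oto$ of $\pi$ leads out of it.

\begin{lemma}
Suppose that for each doubtful edge $a\oto b$ some closed set contains $b$ but not $a$. Then step F always finishes, and $H$ is acyclic, agrees with $\pi$, and has only the bidirected edges of $\pi$.
\end{lemma}

\begin{proof}
The directed edges of $M$ and the edges $\oto$ of $\pi$ together form no directed cycle. Indeed, a cycle would contain a doubtful edge, and so would enter a closed set and leave it again. Every nonempty set $W$ therefore has a node $u$ from which no such edge leads into $W$. If $W$ is the set of remaining nodes, $u$ is removable, because a constraint with middle node $u$ requires an edge of $M$ out of $u$.

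Directed edges of $H$ point to the node removed earlier, so $H$ is acyclic. For a constraint $(a,u,c)$, one end, say $a$, is removed before $u$. Either $a\sto u$ in $\pi$, and then $u\to c$ by D4, or else $u\to a$ in $H$. So the constraint is satisfied. Steps E and F create no bidirected edge.
\end{proof}

The next lemma supplies the closed sets for the published algorithm. For non-adjacent $x,y$, let $C(x,y)=\{c: x\sto c\sfrom y\text{ in }M\}$, and let $U(x,y)$ consist of these nodes and their descendants. It is disjoint from $\An(\{x,y\})$.

\begin{lemma}
In the published algorithm every $U(x,y)$ is closed, and for each doubtful edge $a\oto b$ some $U(x,y)$ contains $b$ but not $a$.
\end{lemma}

\begin{proof}
\emph{Closedness.} Let $u\in U(x,y)$, $w\notin U(x,y)$ and $u\bi w$ in $M$. We must show $w\sto u$ in $\pi$. Take a shortest directed path $c_0\to\dots\to c_r=u$ from $C(x,y)$. Any edge between $w$ and a node $c_i$ is bidirected in $M$.

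Suppose some $z\ne w$ not adjacent to $w$ has an edge into some $c_i$, and take $i$ maximal. Then $c_i,\dots,c_r$ are adjacent to $w$. If $i<r$, then $z$ is not adjacent to $c_{i+1}$, since that edge would be into $c_{i+1}$. So C and D4 give $z\sto c_i\sfrom w$ and $c_i\to\dots\to c_r$. For $j=i+1,\dots,r$ in turn, the path $z,c_i,\dots,c_j,w$ is discriminating for $c_j$, and D3 gives $w\sto c_j$.

If there is no such $z$, then $x$, $y$ and $c_0$ are all adjacent to $w$. As $w\notin C(x,y)$, the triple $(x,w,y)$ is a constraint, say with $w\to y$ in $M$. Then $y\sto u$ in $M$: for $r>0$ the path $y\sto c_0\bi w\bi u$ is inducing. If $x$ is also adjacent to $u$, then C and D2 give $w\sto u$. If not, the same inducing path argument excludes $w\to x$. So $(x,w,u)$ is an unshielded collider, and Lemma 3 for the path $x,w,u,y$ gives $w\sto u$.

\emph{Doubtful edges.} Rules D1 and D4 put arrowheads only on edges directed in $M$. If C or D2 placed the arrowhead at $b$, then $b\in C(x,y)$ and $a\in\An(\{x,y\})$ for the pair used by that rule, and we are done.

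Suppose D3 placed it. The node $a$ has a circle and is not an ancestor of $b$. By Lemma 2 it is therefore an end of the discriminating path, which we write $x=v_0,\dots,v_n=b,a$. Let $v_s$ be the first inner node that is a non-collider or is $b$. In $\pi$, the nodes $v_1,\dots,v_{s-1}$ are colliders and parents of $a$, and $v_{s-1}\sto v_s\sfrom a$. By Lemma 2, $v_s\in\An(b)$ and $b\notin\An(\{x,a\})$. So if $s=1$, or if $x$ is adjacent to $b$, then $b\in U(x,a)$, as required.

In the remaining case we show that $\pi$ has an arrowhead at $a$ on $ab$, a contradiction. In $M$ all of $v_1,\dots,v_s$ have edges into $a$; for $v_s$ this follows from $v_s\sto v_{s-1}\to a$. Those other than $b$ are adjacent to $b$, or step C would give the arrowhead. If all of $v_1,\dots,v_s$ are parents of $b$, Lemma 3 for the path $x,v_1,\dots,v_s,a,b$ gives it.

Otherwise let $v_j$ be the first that is not a parent of $b$. Then $j<s$, since $v_s$ is a parent of $b$ unless $v_s=b$, in which case $v_{s-1}\bi b$. As $v_j\to a$, we have $v_j\bi b$ in $M$. Lemma 3 for the path $x,v_1,\dots,v_j,b$ gives $v_1,\dots,v_{j-1}\to b$ and $b\sto v_j$ in $\pi$. So $x,v_1,\dots,v_j,a,b$ is discriminating for $a$, and D3 gives the arrowhead.
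\end{proof}

The amended algorithm has a stronger property, and its proof does not need Lemma 6. Call a set $U$ \emph{sealed} if every edge between $u\in U$ and $w\notin U$ has an arrowhead at $u$ in $\pi$. A sealed set is closed, and contains the descendants of its members in every graph that agrees with $\pi$.

\begin{lemma}
In the amended algorithm, if $a\bi b$ in $M$ and $a\sto b$ in $\pi$, then some sealed set contains $b$ but not $a$.
\end{lemma}

\begin{proof}
For non-adjacent $x,y$, let $C^*$ be the set of nodes $c$ to which D5 applies for this pair. Let $U^*$ consist of these nodes and their descendants. By $(\dagger)$, $U^*$ is disjoint from $K(x,y)$.

\emph{If $c\in C^*$ has a circle on an edge $cd$, then $d\in C^*$.} Let $x=v_0,\dots,v_m=c,\dots,v_n=y$ be the path of D5. By that rule, $d\notin\Sep(x,y)\cup\{x,y\}$, so $d$ is off the path. Also $v_{m-1}\sto c$ in $\pi$, so $(v_{m-1},c,d)$ is undecided. A scan in $M$ with apex $d$ finds a neighbour $v_i$ of $d$, $i<m$, that is $x$ or is not a parent of $d$. Take the least such $i$. If $i>0$, then $(v_{i-1},v_i,d)$ is decided, or another scan would lower $i$; so it is a $\pi$-collider. Choose $j>m$ symmetrically. The path $v_0,\dots,v_i,d,v_j,\dots,v_n$ shows that $d\in C^*$.

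\emph{$U^*$ is sealed.} Let $u\in U^*$ be adjacent to $w\notin U^*$, so that $w\sto u$ in $M$. Take a shortest directed path $c_0\to\dots\to c_r=u$ from $C^*$, and use induction on $r$. For $r=0$ the previous paragraph excludes a circle at $u$. For $r>0$ it shows that the first edge, and hence the whole path, is directed in $\pi$. If $w$ is not adjacent to $c_{r-1}$, step C gives $w\sto u$. Otherwise $w\sto c_{r-1}$ by induction, and D6 gives $w\sto u$.

Now use induction on the time at which the arrowhead at $b$ was placed. Rules D1 and D4 cannot have placed it. If D6 placed it from $a\sto z\to b$, then $a\bi z$ in $M$, and the sealed set for that edge will do. For C, D2, D3 and D5, take $U^*$ for the pair $x,y$ used by the rule. We have $a\in K(x,y)$; for D3, Lemma 2 shows that $a$ is an end or a collider of the path. We also have $b\in C^*$, unless D3 was applied to a path with a non-collider, say on the side of $x$. In that case the first non-collider $v$ is an ancestor of $b$, and the path $x,\dots,v,y$ shows that $v\in C^*$. So $b\in U^*$ in every case.
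\end{proof}

We can now state and prove correctness.

\begin{theorem}
Let $G$ be any dag with hidden nodes and let $k\ge0$. Every run of r(k)CIA, published or amended, has the following properties.
\begin{itemize}
\item[(a)] It finishes, and its output $H$ represents a dag.
\item[(b)] Every separation among visible nodes in $H$, by a set of any size, holds in $G$.
\item[(c)] The following are equivalent: (i) $H$ is ancestral; (ii) $H$ and $G$ have the same separations by at most $k$ nodes; (iii) $H$ is equivalent to $\Gamma$.
\end{itemize}
For the amended algorithm, (i)--(iii) always hold.
\end{theorem}

\begin{proof}
Part (a) is Lemma 5 together with Lemma 6 or Lemma 7. For (b), nodes connected given $S$ in $G$ are connected in $M$ by Lemma 1, and so in $H$ by Lemma 4.

If $H$ is ancestral, Lemma 4 also applies with $N=H$. So $H$ is equivalent to $M$, and Lemma 1 gives (ii).

Steps C--F depend only on the adjacencies and the stored sets. Hence, if an acyclic mixed graph has these adjacencies and each $\Sep(x,y)$ separates $x$ and $y$ in it, our run is also a run for that graph with bound $|V|$. By Lemma 1, $\Gamma$ is such a graph. The implication (i)$\Rightarrow$(ii), applied to $\Gamma$ with bound $|V|$, gives (iii). Conversely, under (ii) or (iii), $H$ itself is such a graph. Lemma 2 then shows that no arrowhead of $\pi$ lies at an $H$-ancestor of the other end of its edge. Since $H$ is acyclic and its bidirected edges belong to $\pi$, (i) follows.

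For the amended algorithm, an edge $a\bi b$ of $H$ is bidirected in $\pi$ and in $M$. By Lemma 7, each end lies in a sealed set that omits the other. So neither end is an ancestor of the other in $H$, and (i) holds.
\end{proof}

\section{Discussion and Concluding Remarks}

It remains to show that the published algorithm can violate (i)--(iii). Let $k\ge3$, and let $G$ be the dag represented by
\begin{gather*}
x\to q,\quad e\to d,\quad e\to q,\quad e\to y,\quad d\to q,\quad d\to y,\quad q\to y,\\
b\bi d,\quad b\bi q,\quad b\bi y.
\end{gather*}
The empty set separates $x$ from each of $e,d,b$, and $e$ from $b$. The set $\{e,d,q\}$ separates $x$ from $y$. So $M$ is the displayed graph. Step C gives $x\sto q\sfrom b$, $e\sto d\sfrom b$ and $e\sto y\sfrom b$. Lemma 3 for the path $x,q,b,y$ then gives $q\to y$ and $q\bi b\bi y$.

No published rule puts an arrowhead at $b$ on the edge $bd$. Rules D1 and D4 cannot, since the edge is bidirected in $M$. Step C and rule D2 cannot, since the neighbours of $b$ are pairwise adjacent. For D3, consider a path discriminating for $b$. Its other inner nodes are colliders by Lemma 2, as $b$ has no proper ancestor in $M$. Its ends are non-adjacent and differ from $b$, so one of them is $x$. The next node is $q$, which must be a parent of the other end; that end is therefore $y$. All bidirected edges meet $b$, so $b$ follows $q$. An inner node after $b$ would have to be adjacent to $x$, so there is none. The path is thus $x,q,b,y$, and it does not use $bd$.

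Step E therefore produces $b\to d$ in every run. Now $x\to q\bi b\bi y$ is active in $H$ given $\{e,d,q\}$, although this set separates $x$ and $y$ in $G$ and in $\Gamma$. This refutes the equivalence claimed in \cite{K1} and in \cite[Theorems 11(ii), 12]{K2}. With $k$ unrestricted, it also refutes \cite[Theorem 1(ii)]{K3}. Rule D5, applied to $x,q,b,y$, supplies the missing arrowhead.

With reliable tests, then, the published algorithm always yields a belief network and never asserts a false independence, but it may lose an independence that it has itself found. With D5 and D6 added, the whole correctness claim holds, using exactly the same tests.

\end{document}
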